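# A COMPLETE AXIOMATIZATION OF MARGINAL INDEPENDENCE AND INDEPENDENCE GIVEN ONE EARLIER VARIABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geiger's completeness theorem for marginal independence is extended to conditional premises. Fix an order on finitely many finite-valued variables, and allow any premise that is either marginal or conditioned on one variable preceding all its other variables. We show that the semigraphoid axioms derive every conditional independence statement implied by such premises. One strictly positive distribution, binary in every variable on which no premise conditions, obeys these consequences and no other statement. The membership problem for these premises is NP-complete. Completeness fails if the order is dropped, or if a premise may condition on two variables. With conditioning sets of unrestricted size, implication is undecidable already for marginal premises together with a single conditional one.

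## 1. STATEMENTS, MODELS AND COMPLETENESS

Suppose an epidemiologist lists the variables of a study in order of time and reports two kinds of facts about them. Some groups of variables are unrelated. Other groups become unrelated once an earlier common cause, such as a genotype or an exposure, is known. A variable may be the cause in one report, an effect in a second, and absent from a third. We ask for rules that yield every independence forced by the reports.

Let $U=\{1,\dots,n\}$ be an ordered set of variables. Juxtaposition denotes union, and a variable is identified with its singleton. Three types of statements are used.

1) A *conditional statement* $I(A,Z,B)$, for disjoint $A,Z,B\subseteq U$, asserts that $P(A,B\mid Z)=P(A\mid Z)P(B\mid Z)$. Its *sides* are $A$ and $B$. It is *trivial* if a side is empty.

2) A *marginal statement* $(A,B)$ is the statement $I(A,\emptyset,B)$.

3) An *ordered statement* is either a marginal statement or a statement $I(A,z,B)$ in which the single variable $z$ precedes every variable of $AB$.

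As in [1], PD is the family of all models, that is, distributions of finite-valued variables. The family of *non-extreme* (strictly positive) models is PD⁻. We write $\Sigma\models\sigma$ if every model in PD that obeys $\Sigma$ obeys $\sigma$.

**Definition:** A statement is *derivable* from $\Sigma$ if it follows from $\Sigma$ and the trivial statements by the semigraphoid axioms:

$$
\begin{array}{lll}
\text{Symmetry} & I(A,Z,B)\to I(B,Z,A) & (1.a)\\
\text{Decomposition} & I(A,Z,BW)\to I(A,Z,B) & (1.b)\\
\text{Weak union} & I(A,Z,BW)\to I(A,ZW,B) & (1.c)\\
\text{Contraction} & I(A,Z,B)\ \&\ I(A,ZB,W)\to I(A,Z,BW) & (1.d)
\end{array}
$$

These axioms are sound in PD. Non-extreme models also obey

$$\text{Intersection}\qquad I(A,ZW,B)\ \&\ I(A,ZB,W)\to I(A,Z,BW).$$

Geiger [1] proved that symmetry, decomposition and the mixing rule $(A,B)\ \&\ (AB,W)\to(A,BW)$, which follows from (1), yield all marginal consequences of marginal premises. Geiger, Paz and Pearl [2] added a polynomial membership algorithm, and Matúš [3] described the closed sets in terms of connectedness. Ponce Carrión and Sullivant [4] realized each closed set of marginal statements exactly by a non-extreme binary model. Kenig [5] treated arbitrary conditional conclusions. In all these results on marginal independence, no premise conditions on anything.

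Axioms (1) are also complete for premises that mention all the variables [6, 7], for the defining list of a Bayesian network [8], and for two premises [9]. For unrestricted premises, implication is undecidable [10, 11].

Section 2 extends the theorem of [1] to ordered premises, with no bound on how many different variables are conditioned on. Section 3 settles their membership problem. Sections 4 and 5 examine what happens outside this class.

## 2. A COMPLETE AXIOMATIZATION FOR ORDERED STATEMENTS

**Completeness theorem:** Let $\Sigma$ be a set of ordered statements. There is a non-extreme model $P$ such that, for every conditional statement $\sigma$,

$$P\text{ obeys }\sigma\quad\text{iff}\quad\sigma\text{ is derivable from }\Sigma .$$

Moreover, every variable on which no statement of $\Sigma$ conditions is binary in $P$.

**Proof:** We place a weak parity dependency on a suitable set of variables. We then add the earlier variables one at a time, without changing the distribution already built.

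*Splitting and pieces.* Say that $I(A,Z,B)$ *splits* a set $T$ if $T\subseteq ABZ$ and $T$ meets both $A$ and $B$. For $|T|\ge2$ and $0<\varepsilon\le1$, the *parity model* of $T$ has $\pm1$-valued variables and probabilities proportional to

$$1+\varepsilon\prod_{v\in T}v. \tag{2}$$

For $\varepsilon=1$ this is the model of [1]. It obeys every statement that does not split $T$, because its marginal on $ABZ$ is then a function of $AZ$ alone or of $BZ$ alone. It violates every statement that splits $T$ and has $Z\subseteq T$, because the products over $A\cap T$ and $B\cap T$ are correlated given $Z$.

Let $\Delta$ be a set of statements conditioned on a variable $z$. In the spirit of [3], call a nonempty set not containing $z$ *connected* if no member of $\Delta$ splits it. Singletons are connected, and so is the union of two intersecting connected sets. Hence the maximal connected subsets of any $T\not\ni z$ partition $T$. We call them the *$\Delta$-pieces* of $T$. They have two properties.

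(F1) If $I(A,z,B)\in\Delta$ and $T\subseteq AB$, the pieces of $T$ are those of $T\cap A$ together with those of $T\cap B$.

(F2) If $S$ is a piece of $T$, then $I(S,z,T-S)$ is derivable from $\Delta$ in $O(n)$ steps.

Property (F1) holds because a connected subset of $AB$ lies in one side. For (F2), assume $S\ne T$. Then $T$ is split, so decomposition gives a nontrivial $I(A,z,B)$ with $AB=T$ and with $S$ a piece of $A$. Induction on $|T|$ gives $I(S,z,A-S)$, and weak union gives $I(S,z(A-S),B)$. Contraction completes the derivation.

*Eliminating the variables in order.* Put $U_z=\{z,\dots,n\}$, and let $\Sigma_z$ consist of the members of $\Sigma$ conditioned on $z$. Let $M_1$ consist of the marginal members of $\Sigma$. Define recursively:

- $N_z$, the statements on $U_z$ that are derivable from $M_z\cup\Sigma_z$;
- $M_{z+1}$, the marginal statements in $N_z$ that do not mention $z$.

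All these statements are derivable from $\Sigma$.

A *near-uniform family* on a set $V$ is a family of models $P_\varepsilon$, defined for all small $\varepsilon>0$, that tends to the uniform model as $\varepsilon\to0$. Its state space is a fixed set $\prod_{v\in V}\{\pm1\}^{d_v}$, with $d_v\ge0$.

**Lemma 1:** Every near-uniform family on $U_{z+1}$ that obeys $M_{z+1}$ is, for small $\varepsilon$, the marginal of a near-uniform family on $U_z$ that obeys $M_z\cup\Sigma_z$.

**Proof:** Let $\Omega$ be the state space of the given family $P_\varepsilon$. A *character* $\chi$ is a product of distinct $\pm1$ coordinates of $\Omega$. Its *support* is the set of variables contributing a coordinate, and $\chi_S$ is the factor contributed by the variables in $S$. Put $m(\chi)=E_{P_\varepsilon}[\chi]$. The characters form an orthogonal basis, so

$$P_\varepsilon=|\Omega|^{-1}\sum_\chi m(\chi)\chi .$$

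A statement $(A,B)$ holds iff $m(\chi)=m(\chi_A)m(\chi_B)$ for all $\chi$ supported in $AB$.

Let $\Delta$ consist of all statements in $N_z$ whose conditioning set is $\{z\}$. Pieces below are $\Delta$-pieces. Call $S\subseteq U_{z+1}$ *fixed* if $(S,z)\in N_z$, and *free* otherwise. Subsets of fixed sets are fixed. Call a character *basic* if its support is connected and free.

The new variable $z$ takes values $s=(s_\beta)$, with one sign $s_\beta$ for each basic character $\beta$. Let $d_z$ be the number of these signs, and put

$$\theta=\Big(\varepsilon+\max_{\chi\ne1}|m(\chi)|\Big)^{1/(n+1)},$$

where an empty maximum is $0$. Then $\theta\to0$ as $\varepsilon\to0$.

For a character $\chi$ with support $T$, define

$$m_s(\chi)=\prod_{S\text{ a free piece of }T}\theta\,s_{\chi_S}\ \cdot\prod_{S\text{ a fixed piece of }T}m(\chi_S). \tag{3}$$

These will be the moments given $z=s$.

Let $\mathcal X$ be the set of characters $\chi\neq1$ whose support has only free pieces. For $\chi\in\mathcal X$, let $r(\chi)$ be the number of these pieces, and put $s^\chi=\prod_S s_{\chi_S}$, the product being over the pieces. A character in $\mathcal X$ is the product of its basic factors $\chi_S$. Therefore distinct members of $\mathcal X$ give distinct nonconstant monomials $s^\chi$. Define

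$$Q(s)=2^{-d_z}\Big(1+\sum_{\chi\in\mathcal X}\theta^{-r(\chi)}m(\chi)\,s^\chi\Big),\qquad
Q(\,\cdot\mid s)=|\Omega|^{-1}\sum_\chi m_s(\chi)\chi . \tag{4}$$

Both expressions have total mass 1. For small $\varepsilon$ we have $|\theta^{-r(\chi)}m(\chi)|\le\theta$ for $\chi\in\mathcal X$, and $|m_s(\chi)|\le\theta$ for $\chi\ne1$. The number of terms does not depend on $\varepsilon$. Thus (4) defines a near-uniform family.

We check that its marginal is $P_\varepsilon$. Let $\chi$ have support $T$, and let $F$ be the union of the free pieces of $T$. These are also the pieces of $F$. Orthogonality of the monomials in $s$ gives

$$\sum_sQ(s)\,m_s(\chi)=m(\chi_F)\prod_{S\text{ a fixed piece of }T}m(\chi_S). \tag{5}$$

For a fixed piece $S$, the set $N_z$ contains $(S,z)$ and, by (F2), $I(S,z,T-S)$. Contraction and decomposition give $(S,T-S)\in M_{z+1}$. Since $P_\varepsilon$ obeys all these statements, the right side of (5) equals $m(\chi)$.

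It remains to check the premises. By (F1) and (3), $Q$ obeys $\Delta$, which contains $\Sigma_z$. A member of $M_z$ that does not mention $z$ lies in $M_{z+1}$, so it holds. Any other member has the form $(zA,B)$, up to symmetry. Then $I(A,z,B)\in\Delta$ and $B$ is fixed. For $\chi$ supported in $B$, expression (3) does not depend on $s$, so $Q$ obeys $(z,B)$. By contraction it obeys $(zA,B)$. □

*The model.* Call $T$ *terminal* if $|T|\ge2$ and no member of $M_z\cup\Sigma_z$ splits $T$, where $z=\min T$.

For a terminal $T$, the parity models (2) on $U_z$ form a near-uniform family obeying $M_z\cup\Sigma_z$. They also obey $\Sigma_{z'}$ for $z'>z$, since those statements do not mention $z$ and so cannot split $T$. Apply Lemma 1 to $z-1,\dots,1$ in turn, and then fix a small $\varepsilon$. The result is a non-extreme model $P_T$ of $\Sigma$ whose marginal on $T$ is a parity model.

Now use the product construction of [1]. Take independent samples from all the models $P_T$ and from a model of independent fair coins, and let each variable be the tuple of its values. Conditional mutual information adds over independent factors. So a statement holds in a product iff it holds in every factor. In particular, our product is a non-extreme model of $\Sigma$.

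Next replace each variable $v$ on which $\Sigma$ never conditions by a bit. Given the old values, the bits are drawn independently, and the bit of $v$ equals 1 with probability $\lambda_v(\text{old value of }v)$. These variables occur in $\Sigma$ only in the sides, so $\Sigma$ still holds for every $\lambda$.

Let $T$ be terminal and let $a,b\in T$ be distinct. The statement $I(a,T-ab,b)$ amounts to polynomial equations in $\lambda$. They fail when each replaced variable of $T$ copies its value in $P_T$, because the marginal on $T$ is then a product with a parity factor. Hence one of the polynomials is nonzero. Finitely many nonzero polynomials cannot cover an open cube with their zeros. We may therefore choose all $\lambda_v(\cdot)$ in $(0,1)$ so that the resulting non-extreme model $P$ of $\Sigma$ satisfies

$$P\text{ violates }I(a,T-ab,b)\quad\text{for all terminal }T\text{ and distinct }a,b\in T. \tag{6}$$

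*Every statement obeyed by $P$ is derivable.* A statement $I(a_1\cdots a_k,Z,b_1\cdots b_l)$ is interderivable with the set of statements

$$I(a_i,\ Za_1\cdots a_{i-1}b_1\cdots b_{j-1},\ b_j).$$

So it suffices to treat a statement $I(a,C,b)$ obeyed by $P$. We use induction on $|C|$.

By (6), $T=abC$ is not terminal. After decomposition we obtain a derivable nontrivial statement $I(A,Z,B)$ with $ABZ=T$ and $|Z|\le1$.

**Case 1:** $a$ and $b$ lie in opposite sides. Then weak union derives $I(a,C,b)$.

**Case 2:** They do not. Since $|Z|\le1$, we may assume by symmetry that $b\in A$ and $a\in AZ$. Put $C'=C-B$. Weak union derives $I(b,aC',B)$. The model $P$ obeys this statement and $I(b,BC',a)$, so by intersection and decomposition it obeys $I(b,C',a)$. The latter is derivable by induction. Contraction now derives $I(b,C',aB)$, and weak union derives $I(b,C,a)$.

Conversely, $P$ obeys every derivable statement, by soundness. □

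**Remark 1:** For ordered premises, implication in PD, implication in PD⁻ and derivability coincide. If $\Sigma$ implies a disjunction of statements, one of them is derivable. Thus the axioms are complete in both senses distinguished in [1]. For marginal $\Sigma$ the model is entirely binary, which recovers the existence theorem of [4].

**Remark 2:** The conditioning variables cannot also be required to be binary. For binary variables, $(a,b)$ and $I(a,c,b)$ force $(a,c)$ or $(b,c)$, as noted in [1]. Neither is derivable.

**Remark 3:** The exact parity models of [1] and their products do not suffice here. The ordered premises $I(a,c,b)$, $I(a,d,b)$, $(c,d)$ do not derive $(a,b)$. Yet Ingleton's inequality [12] forces $(a,b)$ whenever the variables are linear functions, modulo 2, of independent fair coins.

**Remark 4:** Enlarging a model by a common cause is a classical idea [13]. Linear changes of coordinates and generic parameters were used for marginal models in [4]. The new step is Lemma 1, which meets all the constraints on the added cause at once and can be iterated.

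## 3. THE MEMBERSHIP PROBLEM

For marginal premises the membership problem, posed in [1], is solvable in polynomial time [2]. Ordered premises still have short derivations, but the problem becomes NP-complete.

**Theorem 2:** Let $\Sigma$ be a set of ordered statements on $n$ variables. Every statement implied by $\Sigma$ has a derivation of $O(n^5)$ steps. Deciding whether $\Sigma\models\sigma$ is NP-complete, and remains so when $\sigma$ is marginal.

**Proof:** Write $T\Rightarrow Sz$ if $z<\min T$ and $S\neq T$ is a $\Sigma_z$-piece of $T$. Call $T$ *reducible* if some chain $T\Rightarrow\cdots\Rightarrow T'$, possibly of length zero, ends in a set split by a marginal member of $\Sigma$. The minimum decreases at each step, so chains have length less than $n$.

**Lemma 2:** (a) A set split by a member of some $M_z$ is reducible. (b) A reducible set is split by a marginal statement that has a derivation of $O(n^2)$ steps.

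**Proof:** (a) This is clear for $M_1$. Let $T$ be split by a member of $M_{z+1}$, so that $T\subseteq U_{z+1}$. Let $S_1,\dots,S_r$ be its $\Sigma_z$-pieces. By induction it is enough to show that a member of $M_z$ splits $T$ or, if $r\ge2$, one of the sets $S_jz$.

Suppose not. We exhibit a model of $M_z\cup\Sigma_z$ whose marginal on $T$ is a parity model. Such a model would both obey and violate the given member of $M_{z+1}$.

If $r=1$, take the parity model of $T$ on $U_z$.

If $r\ge2$, take the parity model of $T$ on $U_{z+1}$ with $\varepsilon=1$, and let $z$ list the $r$ products $\prod_{v\in S_j}v$. Given $z$, the other variables are uniform subject to one parity constraint on each $S_j$. Hence $\Sigma_z$ holds. Members of $M_z$ that do not mention $z$ hold because they do not split $T$. For a member $(zA,B)$, every $S_j$ contained in $AB$ is contained in $A$. So $B$ is uniform given $zA$, and this member holds too.

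(b) Work backward along the chain. Suppose that $T\Rightarrow Sz$, and that $(zA,B)$ has been derived with $AB=S$ and $B\ne\emptyset$. By (F2) and weak union we derive $I(B,zA,T-S)$ in $O(n)$ steps. Contraction and decomposition give $(B,T-B)$, which splits $T$. □

By Lemma 2, every nonterminal set $T$ of size at least two is split by a statement that has a derivation of $O(n^2)$ steps and is conditioned on $\emptyset$ or on $\min T$. Use these statements in the last part of the completeness proof. There are at most $n^2$ statements $I(a,C,b)$ to derive, and each needs at most $n$ rounds. This gives the bound $O(n^5)$ and membership in NP.

For hardness, take a CNF formula with $m$ propositional variables and $k$ clauses. Introduce a random variable for each literal, and further variables $p_1,\dots,p_m,q_0,\dots,q_k$. Let $L_i$ be the set of literals of index at most $i$. The premises are

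$$
\begin{array}{ll}
I(p_i,\ \ell,\ q_0\,p_{i+1}\cdots p_m\,L_{i-1}) & \text{for each literal }\ell\text{ of index }i,\\
I(q_{j-1},\ q_j,\ L_m-\{\neg\ell\}) & \text{for each literal }\ell\text{ in clause }j,\\
(q_k,\ L_m).
\end{array}
$$

They are ordered if we list $q_k,\dots,q_1$ first, then the literals by decreasing index, and then the rest. Let $\sigma=(q_0,\ p_1\cdots p_m)$.

Suppose the assignment $\alpha=\{\ell_1,\dots,\ell_m\}$ satisfies the formula. Decomposition gives $(q_k,\alpha)$ and every $I(q_{j-1},q_j,\alpha)$. Contraction and decomposition then give $(q_{k-1},\alpha),\dots,(q_0,\alpha)$. From $(q_0,\ \ell_1\cdots\ell_i\,p_{i+1}\cdots p_m)$ and the premise conditioned on $\ell_i$, we derive $(q_0,\ \ell_1\cdots\ell_{i-1}\,p_i\cdots p_m)$ as in Lemma 2(b). Taking $i=m,\dots,1$ yields $\sigma$.

Suppose conversely that $\Sigma\models\sigma$. Then $T=q_0p_1\cdots p_m$ is not terminal, since otherwise $P_T$ would violate $\sigma$. No premise conditions on $\min T$, so $T$ is reducible by Lemma 2(a). The sets reachable from $T$ are:

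- the sets $q_0\,\ell_1\cdots\ell_i\,p_{i+1}\cdots p_m$, with one literal of each index up to $i$;
- the sets $q_j\alpha$, where the assignment $\alpha$ satisfies the first $j$ clauses;
- pairs $p_i\ell_i$ and $q_{j-1}q_j$, which no premise splits.

Among these, the marginal premise splits only sets $q_k\alpha$. Hence the formula is satisfiable. □

## 4. THE TWO RESTRICTIONS ARE NEEDED

**Proposition 3:** Axioms (1) are incomplete for each of the following classes of premises.

(a) Statements with at most one conditioning variable, with no requirement on the order.

(b) Statements with at most two conditioning variables, which precede all the variables in the sides.

**Proof:** The rule

$$I(q,d,ps)\ \&\ I(p,c,sd)\ \&\ I(q,d,sc)\ \&\ (q,sc)\ \to\ (q,ps) \tag{7}$$

is sound. Indeed, summing over values of positive probability,

$$
\begin{aligned}
P(q,p,s)&=\sum_dP(q\mid d)P(p,s,d)=\sum_{c,d}P(q\mid d)P(s,c,d)P(p\mid c)\\
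&=\sum_cP(q,s,c)P(p\mid c)=P(q)P(p,s).
\end{aligned}
$$

(a) Omit $s$ from (7). The four premises, their symmetric images and the trivial statements form a set closed under (1). This set does not contain $(q,p)$.

(b) Order the variables $c,d,p,q,s$, and take the premises

$$(pc,d),\quad(qd,c),\quad(q,sc),\quad I(p,cd,s),\quad I(q,cd,s),\quad I(q,d,ps).$$

They derive the antecedents of (7), so they imply $(q,ps)$.

Suppose they derive $(q,ps)$. Consider the first nontrivial statement in the derivation whose set of variables is exactly $pqs$. It must arise by decomposition from a statement on a larger set. The variables of any nontrivial derived statement lie within those of one premise, so this larger set is $pqsd$, and $d$ lies in a side. Weak union then derives $I(d,pqs-b,b)$ for some $b\in pqs$.

Each of these three statements fails in a model of the premises. For $b=q$, let $q=d$ be a fair coin and let the other variables be constant. For $b=p$ or $b=s$, let $c,d$ be independent fair coins, and put $p=c$ and $s=c+d \pmod 2$, with $q$ constant. This contradicts soundness. □

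**Remark:** No novelty is claimed for (a). The sound rules on four variables were all determined in the work of Matúš and Studený that concludes with [14].

## 5. ONE UNRESTRICTED STATEMENT

A *U-statement* is one that mentions every variable. Marginal statements and U-statements each have a complete axiomatization [1]. We now show that the first kind cannot be effectively combined with even one statement of the second.

**Undecidability theorem:** No algorithm decides, given a finite set $\Sigma$ of marginal statements, one U-statement $\tau$ and a marginal statement $\sigma$, whether $\Sigma\cup\{\tau\}$ implies $\sigma$. This holds both in PD and in PD⁻.

**Proof:** As in [10, 11], the reduction starts from a word problem. We use two published results.

- Slobodskoi [15] (see [16, Theorem 2.1]): no algorithm decides, for a finitely presented group $G$ and a word $w$, whether $w$ is trivial in every finite quotient of $G$.
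- Malcev [17]: every nonidentity element of a finitely generated group of real matrices survives in some finite quotient.

We first pass to matrix equations of a special shape. Let $K$ be a finite set. The unknowns are real square matrices $M_J$, for $J\subseteq K$, of a common unspecified size. A *deletion equation* says that a product $M_{J_0}M_{J_1}M_{J_2}$ is unchanged when a specified element $k$ is deleted from a specified one of the three sets. A *zero equation* says that $M_{J_0}M_{J_1}M_{J_2}=0$.

**Lemma 3:** It is undecidable whether a finite system of deletion and zero equations has a solution with $\operatorname{tr}M_\emptyset^4\ne0$.

**Proof:** Let $G$ and $w$ be given. Add generators for the identity, for prefixes of words, and for inverses. We may then assume that $w$ is a generator and that every relation has the form $ab=c$. We may also assume that the relations include $oa=a$ and $aa'=o$ for each generator $a$, where $o$ names the identity and $a'$ is a suitable generator.

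*First system.* Let $\Gamma$ consist of the generators and two new letters $e,f$. Impose $ab=co$ for each relation $ab=c$, and also

$$oe=eo,\qquad of=fo,\qquad ee=eo,\qquad fw=eo,\qquad fe=0.$$

Suppose $w$ survives in a finite quotient. Use the regular representation of that quotient, let $e$ be a diagonal matrix whose only nonzero entry is 1, and put $f=ew^{-1}$. The matrix $w^{-1}$ has zero diagonal, so this is a solution with $\operatorname{tr}e^4=1$.

Suppose $w$ survives in no finite quotient. We claim that $e$ is nilpotent in every solution. Since $o$ commutes with all letters, the space is the direct sum of two invariant subspaces, with $o$ nilpotent on the first and invertible on the second. On the first, $e^{j+1}=eo^j=0$ for large $j$. On the second, $a\mapsto ao^{-1}$ is a representation of $G$, so Malcev's theorem gives $w=o$ there. Hence $f=e$ and $e^2=0$ on the second subspace, proving the claim.

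*Second system.* For each equation $ab=cd$ of the first system, introduce a new letter $r$. Replace the equation by

$$gab=grb,\qquad grb=grd,\qquad grd=gcd\qquad(g\in\Gamma).$$

Replace $fe=0$ by $gfe=0$ for $g\in\Gamma$. After identities are discarded, each equation either changes one letter of a three-letter word or sets such a word to zero.

A solution of the first system gives a solution of the second by

$$\tilde a=\begin{pmatrix}a&0\\ 1&0\end{pmatrix}\quad(a\in\Gamma),\qquad
\tilde r=\begin{pmatrix}0&ab\\0&0\end{pmatrix}.$$

Indeed, $\tilde g\tilde a\tilde b$, $\tilde g\tilde r\tilde b$, $\tilde g\tilde r\tilde d$ and $\tilde g\tilde c\tilde d$ all equal $\begin{pmatrix}gab&0\\ab&0\end{pmatrix}$. Also $\tilde g\tilde f\tilde e=0$ and $\operatorname{tr}\tilde e^4=\operatorname{tr}e^4$.

Conversely, let a solution of the second system act on row vectors. The sum of the row spaces of the letters of $\Gamma$ is invariant under $\Gamma$, and the first system holds on it. This subspace contains the image of $e$. So if $e$ is nilpotent on it, then $e$ is nilpotent.

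*Third system.* Let $K$ be the set of all letters other than $e$. Rename $e$ as $M_\emptyset$, and each other letter $a$ as $M_{\{a\}}$. A change between $e$ and $a$ is now a deletion equation. A change between $a,b\in K$ is expressed by two deletion equations passing through $M_{\{a,b\}}$.

These equations imply the second system. Any solution of the second system extends to them, by setting each $M_{\{a,b\}}$ equal to a fixed one of $M_{\{a\}},M_{\{b\}}$ and all unused matrices to zero. Thus the third system has a solution with $\operatorname{tr}M_\emptyset^4\ne0$ iff $w$ survives in a finite quotient. □

*The statements.* Fix a system as in Lemma 3. For $i\in\mathbb Z_4$ and $k\in K$, introduce *sources* $u_i,h_{ik},t_{ik}$ and *outputs* $x_i,y_{ik}$. Let $Z$ be the set of sources and $O$ the set of outputs. Assign to each output a set of sources:

$$\pi(x_i)=\{u_i,u_{i+1}\}\cup\{h_{ik},t_{ik}:k\in K\},\qquad \pi(y_{ik})=\{h_{ik},t_{ik}\}.$$

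Let $X$ consist of the $x_i$ with $i$ even and the $y_{ik}$ with $i$ odd, and let $Y=O-X$. The sets $\pi(v)$, for $v\in X$, partition $Z$. So do the sets $\pi(v)$, for $v\in Y$.

For $i\in\mathbb Z_4$ and a triple $J=(J_0,J_1,J_2)$, define

$$W(i,J)=\{u_i,u_{i+3}\}\cup\bigcup_{j=0}^{2}\Big(\{x_{i+j}\}\cup\{y_{i+j,k}:k\notin J_j\}\cup\{h_{i+j,k}:k\in J_j\}\Big).$$

Mutual independence is a conjunction of marginal statements. So the following conditions form a finite set $\Sigma$ of marginal statements.

(i) The sources are mutually independent. The blocks $v\pi(v)$, for $v\in X$, are mutually independent. The same holds for $Y$.

(ii) Every proper subset of $O$ is mutually independent.

(iii) $(t_{i+j,k},\,W(i,J))$, for every $i$ and every equation that deletes $k$ from $J_j$ in a triple $J$.

(iv) $(x_i,\,W(i,J)-x_i)$, for every $i$ and every zero equation with triple $J$.

Put $\tau=I(X,Z,Y)$ and $\sigma=(x_0,O-x_0)$. We show that a counter-model in PD yields a solution with nonzero trace, and that such a solution yields a counter-model in PD⁻. The theorem then follows from Lemma 3.

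*From a counter-model to matrices.* Let $P$ obey $\Sigma$ and $\tau$ and violate $\sigma$. By (i) and $\tau$,

$$P=\prod_{z\in Z}P(z)\prod_{v\in O}P(v\mid\pi(v)). \tag{8}$$

There are functions $\varphi_v$ of the individual outputs, each of mean zero, with $E\prod_{v\in O}\varphi_v\neq0$. Otherwise, writing arbitrary functions as a constant plus a function of mean zero, we would deduce from (ii) that $O$ is mutually independent.

For $H\subseteq K$ put

$$\Phi_i^H=\varphi_{x_i}\prod_{k\notin H}\varphi_{y_{ik}}\prod_{k\in H}E[\varphi_{y_{ik}}\mid h_{ik}].$$

Index rows and columns by pairs $(i,u)$, where $u$ is a value of $u_i$ of positive probability. Let $M_H$ have the entry

$$E[\Phi_i^H\mid u_i=u,\ u_{i+1}=u']\;P(u_{i+1}=u')$$

in position $((i,u),(i+1,u'))$, and zeros elsewhere.

By (8), the four groups $\{x_i,y_{ik},h_{ik},t_{ik}:k\in K\}$ are independent given $u_0,\dots,u_3$, and the law of group $i$ depends only on $u_i,u_{i+1}$. Therefore

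$$\operatorname{tr}M_\emptyset^4=4\,E\prod_{v\in O}\varphi_v\ne0 .$$

For the same reason, the only possibly nonzero entries of $M_{J_0}M_{J_1}M_{J_2}$ are

$$E\big[\Phi_i^{J_0}\Phi_{i+1}^{J_1}\Phi_{i+2}^{J_2}\mid u_i=u,\ u_{i+3}=u'\big]\;P(u_{i+3}=u'). \tag{9}$$

The product inside (9) is a function of $W=W(i,J)$. For a zero equation, (9) vanishes by (iv), since $\varphi_{x_i}$ has mean zero.

For an equation deleting $k$ from $J_j$, write $y,h,t$ for $y_{i+j,k},h_{i+j,k},t_{i+j,k}$. The deletion replaces the factor $E[\varphi_y\mid h]$ in (9) by $\varphi_y$. Since $y\notin W$, by (8) we may replace $\varphi_y$ by $E[\varphi_y\mid h,t]$. By (iii), $t$ is independent of $W$, and averaging over $t$ restores the factor $E[\varphi_y\mid h]$. So (9) is unchanged, and the matrices solve the system.

*From matrices to a counter-model.* Let the $M_H$ be a solution of size $D$ with $\operatorname{tr}M_\emptyset^4\ne0$. Choose matrices $R(t)$, for $t\in\{0,1\}^K$, such that

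$$M_H=\text{the average of }R(t)\text{ over }\{t:\ t_k=1\text{ for all }k\notin H\}. \tag{10}$$

This triangular system is solved by induction on $|H|$.

Let the sources be independent and uniform, with

$$u_i=(\iota_i,\xi_i)\in\{1,\dots,D\}\times\{\pm1\},\qquad h_{ik}\in\{\pm1\},\qquad t_{ik}\in\{0,1\}.$$

Given the sources, let the outputs be independent signs with

$$E[y_{ik}\mid Z]=2\eta\,h_{ik}t_{ik},\qquad
E[x_i\mid Z]=\eta\,\xi_i\xi_{i+1}\Big(\prod_kh_{ik}\Big)R\big((t_{ik})_k\big)_{\iota_i,\iota_{i+1}}.$$

For small $\eta>0$ this is a non-extreme model. It has the form (8), so it obeys (i) and $\tau$.

Regard each sign $\xi_i$ or $h_{ik}$ as an edge joining the two outputs in whose formulas it occurs. Suppose a set of outputs contains exactly one end of some edge. Then the product of these outputs has mean zero, given any sources that do not include the sign of that edge.

The graph on $O$ is connected, so (ii) holds. On the other hand, (10) gives

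$$E\prod_{v\in O}v=\eta^{|O|}D^{-4}\operatorname{tr}M_\emptyset^4\ne0,$$

while $E[x_0]=0$. So $\sigma$ fails.

Finally, let $O_W$ and $Z_W$ be the outputs and the sources in $W=W(i,J)$. The edges whose signs are not part of $Z_W$ connect $O_W$. Hence the product over any nonempty proper subset of $O_W$ has mean zero given $Z_W$, and also given $Z_W$ and any one variable $t_{i+j,k}$. For the full set, (10) gives

$$E\Big[\prod_{v\in O_W}v\ \Big|\ Z_W\Big]=\eta^{|O_W|}D^{-2}\,\xi_i\xi_{i+3}\Big(\prod_{j=0}^2\prod_{k\in J_j}h_{i+j,k}\Big)\big(M_{J_0}M_{J_1}M_{J_2}\big)_{\iota_i,\iota_{i+3}}. \tag{11}$$

For a zero equation, (11) vanishes. Then $O_W$ is uniform given $Z_W$, and (iv) holds.

For a deletion equation, conditioning additionally on $t_{i+j,k}=1$ replaces $J_j$ by $J_j-\{k\}$ in the matrix product in (11). This leaves (11) unchanged. Since $t_{i+j,k}$ is binary, conditioning on the value 0 leaves it unchanged too. Thus the law of $O_W$ given $Z_W$ and $t_{i+j,k}$ does not depend on $t_{i+j,k}$. The sources are independent, so (iii) holds. □

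**Remark:** Counter-models can be searched for effectively, because for fixed numbers of values their existence is a sentence in the decidable theory of the real field. Hence the valid implications of this section are not recursively enumerable. No sound proof system with mechanically checkable finite proofs derives them all.

## COMMENT

The completeness theorem and Proposition 3 show that, when conditioning variables precede the sides, the semigraphoid axioms are complete for conditioning sets of size at most one and no further. The conditioning set in Section 5 grows with the input. We have not determined whether implication is decidable for the premises of Proposition 3(b). We have also made no attempt to minimize the number of values that Lemma 1 gives to the conditioning variables.
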